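# A Sharp Threshold for Superlinear Potential Reduction in LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Wright gave a superlinearly convergent potential reduction algorithm for monotone linear complementarity problems that have a strictly feasible point and a strictly complementary solution. Their analysis requires the parameter $q$ of the potential function to satisfy $n<q<n+1/2$, or $n<q<n+1$ for linear programs. We show that the true limit is $n+6$. If $n<q\le n+6$ and the trial step parameter is at most $1/2$, the algorithm converges Q-quadratically to a strictly complementary solution from every strictly feasible point. If $n\ge11$ and $q>n+6$, there are a linear program, line search parameters and a starting point for which convergence is only linear.

**Key words:** interior-point methods, potential reduction, primal-dual affine scaling, linear complementarity, quadratic convergence

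## 1 Introduction

Fast local convergence of primal-dual methods is usually proved by confining the iterates to a neighborhood of the central path; see Ye and Anstreicher [10]. Potential reduction methods, surveyed by Todd [6], impose no such constraint, and much less is known about their local behavior. The first superlinearly convergent one is due to Monteiro and Wright [4].

Their algorithm addresses the monotone linear complementarity problem (LCP)
$$y=Mx+b,\qquad x\ge0,\quad y\ge0,\qquad x^Ty=0,\tag{1}$$
where $M\in\mathbb R^{n\times n}$ is positive semidefinite but not necessarily symmetric. It performs an Armijo search along the affine scaling direction, applied to the Tanabe-Todd-Ye function
$$\psi_q(x,y)=q\log x^Ty-\sum_{i=1}^n\log x_iy_i,\qquad q>n.\tag{2}$$
Assuming strict feasibility and the existence of a strictly complementary solution, they obtain a Q-order below two for $q<n+1/2$, and for $q<n+1$ if $M$ is skew-symmetric. Polynomial potential reduction methods use larger values, such as $q=n+\sqrt n$ in [1]. We ask whether the restriction on $q$ belongs to the algorithm or only to its analysis, and where the true limit lies.

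Both are involved. Under the same assumptions, and with trial step parameter $\delta\le1/2$, convergence is Q-quadratic for all $q\le n+6$ (Theorem 3.6). For $n\ge11$, no larger range is valid for all line search parameters, even in linear programming (Theorem 4.2). Thus $q=n+\sqrt n$ is safe for $n\le36$ and can fail for every $n\ge37$.

The number six has the following origin. Fast convergence can fail only if some pair $x_j,y_j$ tends to $(0,0)$. Let $\mu=x^Ty$. A level set of $\psi_q$ excludes this possibility when $q<n+1$, but the Newton iteration itself is more restrictive. In the simplest case, with one such pair and steps bounded away from one, the relative step in that pair must change sign infinitely often. Two leading terms in its expansion are too rigid to do so, and hence must vanish. This forces $x_jy_j/\mu=O(\mu^6)$. The next term can oscillate, and our example exploits it.

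Section 2 extends the global bound on the search direction in [4] from skew-symmetric to monotone problems. Section 3 proves quadratic convergence, and Section 4 constructs the example. Section 5 discusses consequences and limitations.

Tütüncü [9] proved Q-quadratic convergence for a different method that reduces (2). It applies to linear programs and uses modified Newton directions of Iri-Imai type. Potra [5] obtained Q-order two for affine scaling on monotone LCPs with iterates kept in a wide neighborhood. Mizuno and Nagasawa [2] and Tunçel [8] studied the complexity of affine scaling with steps controlled by a potential. Monteiro and Tsuchiya [3] analyzed the limiting derivatives of continuous trajectories for monotone problems. We know of no earlier result that enlarges the range of $q$ for the algorithm of [4] or shows that some restriction is necessary.

We write $z=(x,y)$, and $e$ is the vector of ones. Products and quotients of vectors are componentwise, and $A_I$ consists of the columns of $A$ indexed by $I$. The iteration index $k$ is usually omitted. A prime denotes the value at the next iterate, and a superscript $+$ denotes the value after a full step, so that $z^+=z+\Delta z$.

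## 2 Technical Results

The assumptions are those of [4] and hold throughout.

**Assumption 1.** *There is a strictly feasible point, that is, a point with $y=Mx+b$, $x>0$ and $y>0$.*

**Assumption 2.** *Problem (1) has a solution with $x^*+y^*>0$.*

At a strictly feasible point, the affine scaling direction is defined by
$$y\,\Delta x+x\,\Delta y=-xy,\qquad \Delta y=M\Delta x.\tag{3}$$
Put
$$w=xy,\qquad \mu=x^Ty,\qquad \phi=\frac{\Delta x^T\Delta y}{\mu},\qquad \chi=\max\Big\{0,\max_i\frac{-\Delta x_i\Delta y_i}{w_i}\Big\}.$$
It is standard that $0\le\phi\le1/4$ [4, Lemma 2.7]. The derivative of $\psi_q$ along $\Delta z$ is $-(q-n)$. Here is the algorithm of [4, Section 4], with the trial step used there.

**Algorithm PDPR**

> **initially:** Choose $q>n$, $\beta>1$, $\sigma\in(0,1)$, $\delta\in(0,1)$ and a strictly feasible $z^0$.
>
> **for** $k=0,1,2,\dots$
>
> Solve (3) at $z=z^k$ and set
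> $$\tau=\max\Big\{\frac12,\ \frac{\delta}{\delta+\chi+(1+\delta)\phi}\Big\}.$$
> Let $\alpha$ be the first of $\tau,\tau/\beta,\tau/\beta^2,\dots$ for which $z+\alpha\Delta z$ is strictly feasible and
> $$\psi_q(z+\alpha\Delta z)\le\psi_q(z)-\sigma(q-n)\alpha.$$
> Set $z^{k+1}=z+\alpha\Delta z$.
>
> **end for**

If $\tau=1$, then $z^+$ is a strictly complementary solution [4, Lemma 3.1(d)], and we stop. We consider only infinite runs. In Sections 2 and 3 we assume $\delta\le1/2$, which includes the whole range treated in [4] for general $M$.

Set $(p_i,s_i)=(x_i,y_i)$ if $x_i^*>0$, and $(p_i,s_i)=(y_i,x_i)$ otherwise. Then $p^*>0$ and $s^*=0$, and $s=0$ at every solution. In these variables, the differences of points satisfying $y=Mx+b$ form an $n$-dimensional subspace $\mathcal L$ on which $v^T\tilde v\ge0$ for all $(v,\tilde v)\in\mathcal L$.

Let $V=\{v:(v,0)\in\mathcal L\}$. Monotonicity implies that the second components of $\mathcal L$ lie in $V^\perp$, and by dimension they fill it. Choose $A$ of full row rank with kernel $V$. The linear equations in (1) become
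$$s=A^T\lambda,\qquad Ap=Ap^*+G\lambda,\tag{4}$$
where $G$ is positive semidefinite. By Assumption 1, $A$ has no zero column. Since $(p-p^*)^Ts=\lambda^TG\lambda\ge0$, we have $p^{*T}s\le\mu$. Hence $s$ and $\lambda$ are $O(\mu)$ on the feasible set.

We use the following result, which goes back to Tseng and Luo [7].

**Lemma 2.1** ([4, Lemma 2.2]). *Given $f$ and $K$, there is a constant $L$ with the following property. For every positive diagonal $D$ and every $h\in\operatorname{Range}(K)$, the minimizer $\bar v$ of $f^Tv+\frac12\|Dv\|^2$ subject to $Kv=h$ satisfies $\|\bar v\|\le L(|f^T\bar v|+\|h\|)$.*

The next theorem is proved in [4] for skew-symmetric $M$. We adapt that argument by adding a block of variables for the symmetric part of $M$.

**Theorem 2.2.** *There is a constant $C$ such that $\|\Delta z\|\le C\mu$ at every strictly feasible point. Every strictly feasible sequence $z^{k+1}=z^k+\alpha_k\Delta z^k$ with $\alpha_k\in(0,1]$ converges, and its limit $\bar z$ satisfies $\|z^k-\bar z\|=O(\mu_k)$.*

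*Proof.* Write $M+M^T=R^TR$, and put
$$h=R(x-x^*),\qquad f=b+R^TRx^*,\qquad D=\operatorname{diag}(y/x)^{1/2}.$$
By (3), $\Delta x$ minimizes $\frac12\|Dv+D^{-1}Mv+w^{1/2}\|^2$. Since $y+M^Tx=f+R^Th$, this function differs by a constant from
$$f^Tv+\tfrac12\|Dv\|^2+\tfrac12\|D^{-1}Mv\|^2+\tfrac12\|Rv+h\|^2 .$$
Treat $Mv$ and $Rv+h$ as additional variables. Lemma 2.1 then gives $\|\Delta z\|\le C(|f^T\Delta x|+\|h\|)$.

Now $\|h\|^2=2(p-p^*)^Ts=2\lambda^TG\lambda$, which is at most $2\mu$ and is also $O(\mu^2)$. Moreover, $\|R\Delta x\|^2=2\phi\mu\le\mu/2$. Thus $f^T\Delta x=-\mu-h^TR\Delta x$ has modulus at most $2\mu$, which proves the first claim.

Finally, $\mu'\le(1-\alpha/2)^2\mu$ implies $\sum_{l\ge k}\alpha_l\mu_l\le\frac43\mu_k$, which proves the second. ∎

Define $u=s^+/s$. Equation (3) says that
$$\Delta p=-up,\qquad p^+=(1-u)p,\qquad s^+=us.\tag{5}$$
In particular, $\chi=\max\{0,\max_iu_i(u_i-1)\}$. Put
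$$\rho=1-\alpha,\qquad\theta=\alpha/\rho,\qquad t_k=\rho_0\cdots\rho_{k-1}.$$
For any linear function $v$ of the iterate,
$$\frac{v'}{t'}=\frac vt+\theta\frac{v^+}t,\qquad
\frac{w'}{t'}=\frac wt\big(1+\alpha\theta u(1-u)\big),\qquad
\frac{\mu'}{t'}=\frac\mu t(1+\alpha\theta\phi).\tag{6}$$
We call a step *long* if $\alpha>1/2$.

**Lemma 2.3.** *If $\tau>1/2$ and $0<\alpha\le\tau$, then $z'=z+\alpha\Delta z$ is strictly feasible, and*
$$\mu'\le2\rho\mu,\qquad w'\ge\tfrac12\rho w,\qquad \psi_q(z')-\psi_q(z)\le(q-n)\log\rho+(q+n)\log2.\tag{7}$$
*At a long step, each variable $v=p_i$ or $s_i$ also satisfies $v'\ge\frac12\rho v$ and $v'\ge\frac65\rho^2v$.*

*Proof.* We have $\theta(\chi+\phi)\le\delta\le1/2$. By (6), $\mu'\le2\rho\mu$ and $w_i'/w_i\ge\rho(1-\alpha/2)=\rho(1+\rho)/2$. This gives strict feasibility and (7).

The ratios $p_i'/p_i$ and $s_i'/s_i$ have sum $1+\rho$ and product at least $\rho(1+\rho)/2$. Each therefore exceeds $\rho/2$, so each is less than $1+\rho/2$. Hence each exceeds $\rho(1+\rho)/(2+\rho)$, which is at least $\frac65\rho^2$ when $\rho\le1/2$. ∎

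**Lemma 2.4.** *We have $\sum\alpha_k=\infty$, $t_k\to0$ and $\mu_k\to0$. For some $c>0$,*
$$\psi_q(z^k)\le\psi_q(z^0)+c\log t_k.$$

*Proof.* Suppose $\sum\alpha_k<\infty$. Then $\mu_k\ge\mu_0t_k$ is bounded away from zero. Since $\psi_q$ decreases, so is every $w_i$, and the limit $\bar z$ is strictly feasible. Near such a point the Armijo steps are bounded away from zero, a contradiction. This proves the first three claims.

For sufficiently small $\rho$, (7) bounds the change in $\psi_q$ by $\frac12(q-n)\log\rho$. For the remaining values of $\rho$, we use the Armijo inequality and $\alpha\ge\rho\log(1/\rho)$. ∎

We write $f_k=\tilde O(g_k)$ if $f_k=O(g_kt_k^{-\varepsilon})$ for every $\varepsilon>0$. Since $1-\rho^r\ge\min(1,r)\alpha$,
$$\sum_{l\ge k}\alpha_lt_l^r=O(t_k^r)\qquad(r>0).\tag{8}$$
Since $1-\alpha/2\ge\rho^{1/2}$, any positive sequence $v$ satisfies
$$v'=(1-\alpha\zeta)v,\quad v=o(t^{1/2})\quad\Longrightarrow\quad\zeta>1/2\ \text{ infinitely often.}\tag{9}$$

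**Lemma 2.5.** *Let $v_k>0$ satisfy $v'\ge v/2$ at long steps and $v'\ge v-\theta E$ for all large $k$. Suppose that $\liminf v/t^r=0$ for some $r>0$. If $E=O(t^\nu)$ with $\nu>0$, then $v=O(t^\nu)$. The same holds with $\tilde O$ in place of $O$.*

*Proof.* We may take $r<\min(1,\nu)$. If $\rho^r<1/2$, the step is long and $v/t^r\le v'/t'^r$. Otherwise $\theta\le2^{1/r}\alpha$, and $v/t^r\le v'/t'^r+O(\alpha t^{\nu-r})$. Sum these inequalities and apply (8). ∎

By Lemma 2.3, the condition at long steps holds for $p_i/t$, $s_i/t$, $w_i/t$ and sums of these.

## 3 Quadratic Convergence

Let $(\bar p,0)$ be the limit of the iterates. Let $J=\{j:\bar p_j=0\}$, and let $I$ be its complement. Our task is to show that $J$ is empty. In Lemmas 3.1–3.5 we assume, for contradiction, that $q\le n+6$ and $J\ne\emptyset$. Define
$$d=\frac{s_I}{t\,p_I},\qquad \Pi=\prod_{j\in J}\frac{w_j}t .$$

**Lemma 3.1.**

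*(a) The quantities $p-\bar p$, $\Delta p$, $s$, $s^+$ and $u_I$ are $O(\mu)$, and $s_I^+=O(\mu^2)$.*

*(b) $\mu=\tilde O(t)$, and both $d$ and $1/d$ are $\tilde O(1)$.*

*(c) $w_j/t=\tilde O(t^2)$ for $j\in J$.*

*(d) $\Pi\ge c_0t^{6-c}$ for some $c_0,c>0$.*

*Proof.* Part (a) follows from Theorem 2.2 and (5).

For (b), let $v$ be $t/\mu$ or $w_i/t$ with $i\in I$. Then $v'\ge v/2$ at long steps. Also $v'\ge(1-O(\theta\mu))v$, by (6), part (a) and $\phi=O(\mu)$. Fix $\varepsilon\in(0,1)$. Using the first inequality when $\rho^\varepsilon<1/2$ and the second otherwise, we get $v'\ge\rho^\varepsilon v$ for large $k$. Hence $1/v=\tilde O(1)$, and (b) follows.

For (c), monotonicity gives $(p^+-\bar p)^Ts^+\ge0$, so
$$(p_J^+)^Ts_J^+\ge-(p_I^+-\bar p_I)^Ts_I^+\ge-O(\mu^3).$$
By (6), $v=\sum_{j\in J}w_j/t$ satisfies $v'\ge v-\theta\,\tilde O(t^2)$. As $v=\tilde O(t)$, Lemma 2.5 applies.

For (d), the inequalities $w_i\le\mu$ and $\mu\ge\mu_0t$ give $\psi_q\ge(q-n)\log t-\log\Pi-O(1)$. Combine this with Lemma 2.4. ∎

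We measure the longest steps of the run by
$$\omega=\min(1,t/\rho),\qquad a=\liminf_{k\to\infty}\frac{\log\omega_k}{\log t_k}\in[0,1].$$
Thus $\omega=\tilde O(t^a)$. If $a>0$, then eventually $\theta t=\alpha\omega$, so $\sum_{l\ge k}\theta_lt_l=\tilde O(t_k^a)$. In that case (6) yields
$$\mu=O(t),\qquad d=\bar d+\tilde O(t^a)\ \text{ with }\bar d>0,\tag{10}$$
and, for every linear function $v$ of the iterate,
$$v^+=O(t^2)\quad\Longrightarrow\quad v/t=\text{const}+\tilde O(t^a).\tag{11}$$

We shall prove that
$$\Pi=\tilde O(t^{3+3a}).\tag{12}$$
Lemma 3.1(c) gives this when $|J|\ge3$, and also when $|J|=2$ and $a=0$. Two cases remain.

From $A\bar p=Ap^*$ we obtain
$$A_Jp_J^*\in\operatorname{Range}(A_I).\tag{13}$$
Let $H=A_I\operatorname{diag}(p_I/s_I)A_I^T$. Then $A_Ip_I=H\lambda$ and $A_I\Delta p_I=-H\lambda^+$, so (4) gives
$$(H-G)\lambda=Ap^*-A_Jp_J,\qquad (H+G)\lambda^+=G\lambda+A_J\Delta p_J.\tag{14}$$
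The matrix $tH=A_I\operatorname{diag}(d)^{-1}A_I^T$ depends only on $d$.

**Lemma 3.2.** *If $J=\{j\}$, then $p_j=\tilde O(t^{1+2a})$ and $s_j=\tilde O(t^{3+a})$. In particular, (12) holds.*

*Proof.* By (13), $A_I$ has full row rank, so $H^{-1}=\tilde O(t)$. Put
$$g=A_j^T(H+G)^{-1}G\lambda,\qquad \gamma=A_j^T(H+G)^{-1}A_j>0.$$
Both $\gamma/t$ and $t/\gamma$ are $\tilde O(1)$. By (14), $s_j^+=g+\gamma\Delta p_j$. Hence
$$u_j=\frac g{s_j+\gamma p_j},\qquad|\Delta p_j|\le\frac{|g|}\gamma,\qquad s_j^+\ge\min(g,0).\tag{15}$$

The terms of third order cancel in the expansion
$$(H+G)^{-1}G(H-G)^{-1}=H^{-1}GH^{-1}+\tilde O(t^4).$$
Therefore
$$g/t^2=F+\tilde O(t^2+p_j),\qquad F=\Phi(d):=A_j^T(tH)^{-1}G(tH)^{-1}Ap^*.\tag{16}$$
The function $\Phi$ is smooth. It and its gradient are bounded by a polynomial in $\max_i(d_i,1/d_i)$.

By (9), $u_j>1/2$ infinitely often. At these iterations $g>0$ and $s_j\le2g=\tilde O(t^2)$. Thus $s_j/t$ satisfies the $\liminf$ condition of Lemma 2.5. It cannot be eventually nondecreasing, so $g<0$ infinitely often as well.

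*Step 1.* We show that, for every $\varepsilon>0$,
$$p_j=\tilde O(t^{1+2a}),\qquad g/t^2=F+\tilde O(t^{1+a}),\qquad F'-F=O(\alpha\omega t^a\,t'^{-\varepsilon}).\tag{17}$$
We use the identity $d'-d=(\theta+\alpha)\,d\,u_I/(1-\alpha u_I)$.

If $a=0$, this identity and Lemma 3.1 give $d'-d=O(\min(1,\theta t)\,t'^{-\varepsilon})$. Since $\min(1,\theta t)\le2\alpha\omega$ for large $k$, (17) follows.

Let $a>0$. Since $g$ takes both signs infinitely often, $\Phi(\bar d)=0$. Hence $F=\tilde O(t^a)$. By (15), (16) and (8), both $\Delta p_j$ and $p_j$ are $\tilde O(t^{1+a})$, which proves the middle relation in (17). Equations (14) now show that $\lambda/t$, $\lambda^+/t^2$ and $u_I/t$ are each a constant plus $\tilde O(t^a)$. Consequently, for some constant $\kappa$,
$$F'-F=(\theta+\alpha)\,t\,\big(\kappa+\tilde O(t^a)\big).$$

If $\kappa\ne0$, summation shows that $F$ eventually has constant sign and $|F|\ge|\kappa|t/2$. Then $g$ has constant sign too, which is false. So $\kappa=0$, and $F'-F=\tilde O(\alpha\omega t^a)$. Summing gives $F=\tilde O(t^{2a})$, and (15) gives $p_j=\tilde O(t^{1+2a})$.

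*Step 2.* We show that
$$p_j=\tilde O(t|F|+t^{2+a}).\tag{18}$$
For small $\varepsilon>0$, (15) and (17) give
$$p_j^k\le C\sum_{l\ge k}\alpha_lt_l^{1-\varepsilon}\big(|F_l|+t_l^{1+a}\big).$$
Insert $|F_l|\le|F_k|+\sum_{k\le i<l}|F_{i+1}-F_i|$, interchange the sums, and apply (8). The increments contribute at most
$$C\sum_{i\ge k}\alpha_it_i^a\,\omega_it_{i+1}^{1-2\varepsilon}\le C\sum_{i\ge k}\alpha_it_i^{2+a-4\varepsilon},$$
because $\omega\le(t/\rho)^{1-2\varepsilon}$. This proves (18).

*Step 3.* Let $F^-=\max(-F,0)$, and let $r$ be the largest number in $[0,1+a]$ with $F^-=\tilde O(t^r)$. By (15), (17) and Lemma 2.5, $s_j=\tilde O(t^{2+r})$. It remains to show that $r=1+a$.

Suppose not, and put $\eta=(1+a-r)/2$. Mark an iteration if $g\ge0$ or $\rho\le t^\eta$. Infinitely many iterations are marked.

If $g\ge0$, then $F^-=\tilde O(t^{1+a})$. If $g<0$ and $\rho\le t^\eta$, then $s_j'>0$ implies $|u_j|<1/\theta=O(t^\eta)$. In this case (15), (17) and (18) give
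$$|F|=\tilde O\big(t^\eta(t^r+|F|)+t^{1+a}\big).$$
Thus $F^-=\tilde O(t^{r+\eta})$ at all marked iterations.

At an unmarked iteration, $t'\ge t^2$ and $\omega\le t^{1-\eta}$, so $F'-F=\tilde O(\alpha t^{r+\eta})$. Summing up to the next marked iteration gives $F^-=\tilde O(t^{r+\eta})$ for all $k$. This contradicts the choice of $r$. ∎

When $|J|=2$, we must exclude an oscillation involving both pairs. The next two lemmas do so.

**Lemma 3.3.** *Let $a>0$. Suppose that bounded sequences $\xi,\pi,P$ satisfy*
$$\xi'=\xi+\theta\pi,\qquad P'=(1+\theta)\big(P+\theta(\pi-\xi+o(1))\big),\qquad \limsup|P|\le2\limsup|\xi|.$$
*Suppose also that, for some constant $C$,*
$$\pi>Ct\ \Rightarrow\ \pi\le P+\xi+o(1),\qquad \pi<-Ct\ \Rightarrow\ \pi\ge P+\xi-o(1).\tag{19}$$
*Then either $\xi\to0$ and $\pi\to0$, or $\sum\theta|\pi|<\infty$.*

*Proof.* If $\xi\to0$, then $P\to0$, and $\pi\to0$ by (19). Otherwise, after scaling and possibly changing the signs of all three sequences, we may assume
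$$\limsup|\xi|=1,\qquad \liminf\xi=-1.$$
If $\pi\le Ct$ eventually, the positive increments of $\xi$ are summable. Boundedness then gives $\sum\theta|\pi|<\infty$.

In the remaining case, take a subsequence on which $\xi\to-1$, and advance each of its indices to the next one with $\pi>Ct$. Since $\sum\theta t<\infty$, we still have $\xi\to-1$. By (19), $U=P-\frac32\xi$ is at least $\frac52-o(1)$ on the new subsequence.

Consider any large $k$ with $U\ge9/4$. The bounds on $P$ and $\xi$ imply
$$\xi\le-\tfrac16+o(1),\qquad P\ge\tfrac34-o(1).$$
By (19), $\pi-\xi\ge\min(-\xi,P)-o(1)\ge\frac16-o(1)$ and $\pi\le P+o(1)$. Hence
$$U'-U\ge\theta\big(P-\tfrac12\pi-\xi+o(1)\big)\ge\theta\big(\tfrac12P-\xi+o(1)\big)\ge\tfrac12\theta.$$
By induction $U\to\infty$, a contradiction. ∎

**Lemma 3.4.** *Let $a>0$ and $J=\{1,2\}$, and let $(\ell,m)$ be either $(p_J,s_J)$ or $(s_J,p_J)$. Suppose that, for constants $\varsigma=\pm1$, $\gamma>0$ and $\kappa$,*
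$$m=O(t^2),\qquad \ell_2^+=\varsigma\ell_1^++O(t^2),\qquad m_1^++\varsigma m_2^+=\gamma t(\Delta\ell_1+\kappa t)+o(t^2).$$
*Then $\ell/t\to0$.*

*Proof.* By (5), $m_j^+=m_j(1-\ell_j^+/\ell_j)$. By (11), $(\ell_2-\varsigma\ell_1)/t$ converges. If $\varsigma=-1$, we may assume that this limit is positive. Then eventually $\ell_1^++\ell_2^+<\ell_1+\ell_2$, so $m_1^+$ and $m_2^+$ are not both negative.

Define the bounded sequences
$$\xi=\frac{\ell_1}t-\kappa,\qquad\pi=\frac{\ell_1^+}t,\qquad P=\frac{m_1+\varsigma m_2}{\gamma t^2}.$$
The hypothesis says that
$$P^+:=\frac{m_1^++\varsigma m_2^+}{\gamma t^2}=\pi-\xi+o(1).$$
The recurrences in Lemma 3.3 follow from (6). If $\pi>Ct$ with $C$ large, then $\ell_1^+$ and $\varsigma\ell_2^+$ are positive, so $P^+<P$. Likewise $P^+>P$ if $\pi<-Ct$. This gives (19).

To bound $P$, fix $\Xi>\limsup|\xi|$. Let $v=m_1+m_2$ if $\varsigma=1$, and let $v$ be either $m_1$ or $m_2$ if $\varsigma=-1$. We claim that $v^+\ge-\gamma t^2\Xi$ for large $k$. Suppose $v^+<0$.

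- If $\varsigma=1$, then $P^+<P$, so $\pi\ge-Ct$. Also $v^+=\gamma t^2P^+$.
- If $v=m_1$, then $\pi>0$ and $m_2^+\ge0$, so $v^+\ge\gamma t^2P^+$.
- If $v=m_2$, then $\ell_2^+>0$, so $\pi\le Ct$. Also $m_1^+\ge0$, so $v^+\ge-\gamma t^2P^+$.

The claim follows in each case from $P^+=\pi-\xi+o(1)$.

Put $R=v/(\gamma t^2)-2\Xi$, and suppose $R>0$ at some large $k$. If the step is not long, then $\theta\le1$ and
$$R'\ge(1+\theta)(R+2\Xi-\theta\Xi)-2\Xi\ge(1+\theta)R.$$
If it is long, Lemma 2.3 gives $R'\ge\frac65R$. Thus $R\to\infty$, contrary to $m=O(t^2)$. It follows that $\limsup|P|\le2\limsup|\xi|$.

Lemma 3.3 now shows that $\ell/t$ converges. If $\ell_j/t$ had a positive limit, then $\zeta=\ell_j^+/\ell_j$ would satisfy either $\zeta\to0$ or $\sum\alpha|\zeta|<\infty$. Since $m_j'=(1-\alpha\zeta)m_j$, both alternatives contradict $m_j=O(t^2)$. ∎

**Lemma 3.5.** *If $a>0$ and $J=\{1,2\}$, then $p_J=\tilde O(t^{1+a})$ and $s_J=O(t^2)$. Hence $\Pi=\tilde O(t^{4+2a})$, and (12) holds.*

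*Proof.* By (9), each of $u_1,u_2$ exceeds $1/2$ infinitely often. By (13), the rows of $A_I$ have at most one linear dependence.

*Case 1: $A_I$ has full row rank.* Equations (10) and (14) give
$$s_J^+=t(\Gamma\Delta p_J+tg),\qquad g=\bar g+\tilde O(t^a),$$
where $\Gamma=A_J^T(\lim tH)^{-1}A_J$ is symmetric positive semidefinite. In particular, $s_J^+=O(t^2)$. So $s_j=O(t^2)$ whenever $u_j>1/2$, and Lemma 2.5 gives $s_J=O(t^2)$. Since $s_j/t\to0$, each $u_j$ is also negative infinitely often.

With $E=\operatorname{diag}(s_J/(tp_J))$, we have $(\Gamma+E)\Delta p_J=-tg$. Suppose that $\Gamma$ is nonsingular. If $\bar g\ne0$, choose $j$ with $\bar g_j(\Gamma^{-1}\bar g)_j>0$, and let $i$ be the other index. Cramer's rule gives
$$\det(\Gamma+E)\,\Delta p_j=-t\big[\det\Gamma\,(\Gamma^{-1}g)_j+E_{ii}g_j\big].$$
The right side eventually has constant sign, a contradiction. Hence $\bar g=0$ and $\Delta p_J=\tilde O(t^{1+a})$.

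If $\Gamma$ is singular, then $A_2=\nu A_1$, with $\nu>0$ because $s>0$. Thus $u_1=u_2$ and
$$u_1\big(s_1/t+\Gamma_{11}(p_1+\nu p_2)\big)=tg_1.$$
The sign changes force $\bar g_1=0$, and again $\Delta p_J=\tilde O(t^{1+a})$. In both situations (8) bounds $p_J$.

*Case 2: the rows of $A_I$ have one dependence.* We may perform row operations on $A$, which change $G$ by a congruence. We may also replace $(p_j,s_j)$ by $(\nu p_j,s_j/\nu)$ with $\nu>0$. By (13), we can thereby arrange that
$$A=\begin{bmatrix}B&0&f\\0&1&-1\end{bmatrix},\qquad G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix},\qquad\lambda=\begin{bmatrix}\lambda_0\\s_1\end{bmatrix},$$
where the columns of $A$ are ordered $I,1,2$, and $B$ has full row rank. Then
$$s_I=B^T\lambda_0,\qquad s_1+s_2=f^T\lambda_0,\qquad p_1-p_2=G_{21}\lambda_0+G_{22}s_1,$$
and $f\ne0$. Since $s_I^+=O(t^2)$, we have $\lambda_0^+=O(t^2)$. Therefore
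$$s_1^++s_2^+=O(t^2),\qquad p_1^+-p_2^+-G_{22}s_1^+=O(t^2).\tag{20}$$
These relations are symmetric in the indices $1$ and $2$. By (11), the limits
$$\bar\lambda=\lim\frac{\lambda_0}t,\qquad c_1=\lim\frac{s_1+s_2}t,\qquad c_2=\lim\frac{p_1-p_2-G_{22}s_1}t$$
exist and are approached with error $\tilde O(t^a)$. With $\bar H=B\operatorname{diag}(\bar d)^{-1}B^T$, the first block row of (4) gives
$$\lambda_0^+=t\bar H^{-1}\big(f\Delta p_2-G_{12}\Delta s_1+tG_{11}\bar\lambda\big)+\tilde O(t^{2+a}).\tag{21}$$

*We first prove that $c_1=0$.* Suppose $c_1>0$. Then $G_{22}=c_2=0$, as we now show.

Otherwise the function $c_2v+\frac12G_{22}v^2$ has a unique minimizer on $[0,c_1]$. By Lemma 3.1(c), every limit point of $(s_J,p_J)/t$ satisfies the optimality conditions of this problem, with $v$ the limit of $s_1/t$. So $s_J/t$ converges. By symmetry we may assume that $s_1/t$ has a positive limit, and then $p_1=\tilde O(t^2)$. At the large iterations with $u_1>1/2$, we have $s_2^+<0$, so $p_2^+>p_2$ and $p_1^+<p_1$. By (20),
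$$p_2+G_{22}s_1^+\le p_1+O(t^2)=o(t).$$
As $s_1^+>s_1/2$, this forces $G_{22}=0$ and then $c_2=0$.

Since $G$ is positive semidefinite and $G_{22}=0$, we have $G_{21}=-G_{12}^T$. Moreover, $G_{12}\ne0$. Otherwise $p_1=p_2$, which gives $u_1=u_2=(s_1^++s_2^+)/(s_1+s_2)=O(t)$.

Next, $p_1-p_2=\tilde O(t^{1+a})$ and $\min_jp_j=\tilde O(t^2)$, so $p_J/t=\tilde O(t^a)$. The larger of $u_1,u_2$ is at least $-O(t)$, and the smaller is at most $O(t)$. Thus $p_j^+\le2p_j$ for some $j$, and $p_j^+\ge0$ for some $j$. By (20), both $p_j^+$ are at least $-O(t^2)$. Lemma 2.5 gives $p_J=O(t^2)$, and then $p_J^+=O(t^2)$.

Equation (21) now yields
$$p_1^+-p_2^+=-G_{12}^T\lambda_0^+=\gamma t(\Delta s_1+\kappa t)+o(t^2),\qquad\gamma=G_{12}^T\bar H^{-1}G_{12}>0,$$
for a constant $\kappa$. Lemma 3.4 with $\ell=s_J$ and $\varsigma=-1$ contradicts $c_1>0$.

*We now bound $s_J$ and $p_J$.* Since $c_1=0$, we have $(s_1+s_2)/t=\tilde O(t^a)$. Lemma 2.5 and (20) give $s_J=O(t^2)$. Lemma 3.1(d) then implies $(p_1+p_2)/t^2\to\infty$.

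If $s_1^+/t^2$ were unbounded above, then along a subsequence we would have $u_1\ge2$ and $u_2\le0$. This would give $p_1^+-p_2^+-G_{22}s_1^+\le-(p_1+p_2)$, contrary to (20). The same applies to $s_2^+$. Hence $s_J^+$ and $p_1^+-p_2^+$ are $O(t^2)$. By (21),
$$s_1^++s_2^+=\gamma t(\Delta p_2+\kappa t)+\tilde O(t^{2+a}),\qquad\gamma=f^T\bar H^{-1}f>0,\tag{22}$$
for a constant $\kappa$. Lemma 3.4, with $\ell=p_J$, $\varsigma=1$ and the indices interchanged, gives $p_J/t\to0$. By (11), $p_1-p_2$ and $\Delta p_1-\Delta p_2$ are $\tilde O(t^{1+a})$.

At each iteration, either $s_1^++s_2^+>0$ or some $u_j\le0$. In the second event, both $\Delta p_j$ are at least $-\tilde O(t^{1+a})$. If $\kappa>0$, (22) shows that the second event implies the first for large $k$. Then $(s_1+s_2)/t$ is eventually increasing, which is impossible.

So $\kappa\le0$, and (22) gives the same lower bound on both $\Delta p_j$ in the first event. Summing with (8) yields $p_J=\tilde O(t^{1+a})$. ∎

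We can now prove the main result.

**Theorem 3.6.** *Suppose that Assumptions 1 and 2 hold, that $n<q\le n+6$, and that $\delta\in(0,1/2]$. Let $\beta>1$, $\sigma\in(0,1)$ and the strictly feasible starting point be arbitrary. Then Algorithm PDPR either stops at a strictly complementary solution or converges to one, say $\bar z$. In the latter case,*
$$\mu_{k+1}=O(\mu_k^2),\qquad\|z^{k+1}-\bar z\|=O(\|z^k-\bar z\|^2).$$

*Proof.* Suppose that $J\ne\emptyset$. We have established (12) in all cases. If $a=1$, it contradicts Lemma 3.1(d).

Let $a<1$, and take $\varepsilon>0$ small. Infinitely often $\omega\ge t^{a+\varepsilon}$, and hence $\rho\le t^{1-a-\varepsilon}$. These steps are eventually long, so by (7) and (12),
$$\Pi\le2^n\Pi'=O\big(t^{(3+3a-\varepsilon)(2-a-\varepsilon)}\big)$$
along this subsequence. Since
$$(3+3a)(2-a)=6+3a(1-a)\ge6,$$
we again contradict Lemma 3.1(d). Therefore $\bar p>0$.

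Theorem 2.2 and (5) now give $u=O(\mu)$. Thus $\chi$, $\phi$ and $1-\tau$ are $O(\mu)$. By Lemma 2.3, the trial step is strictly feasible for large $k$, and the change it produces in $\psi_q$ tends to $-\infty$. It is therefore eventually accepted, and $\mu'\le2(1-\tau)\mu=O(\mu^2)$.

Finally, $\|z^k-\bar z\|=O(\mu_k)$ and $\mu_k=O(\|s^k\|)=O(\|z^k-\bar z\|)$. ∎

## 4 A Linearly Convergent Example

For $h\in\mathbb R^5$, consider the linear program
$$\min\ e^Tf\qquad\text{subject to}\quad 0\le f\le e,\quad h^Tf\ge0.\tag{23}$$
Introduce multipliers $g\in\mathbb R^5$ and $\xi\in\mathbb R$. The optimality conditions form a skew-symmetric LCP of order $11$, with complementary pairs
$$(f_i,\ 1+g_i-h_i\xi),\qquad(g_i,\ 1-f_i),\qquad(\xi,\ \zeta),\quad\text{where }\zeta=h^Tf.$$
Taking $f=g=0$ and a small $\xi>0$ verifies Assumption 2. The point $f=g=0$, $\xi=0$ is a solution that is not strictly complementary.

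In this section $u=-\Delta\xi/\xi=\zeta^+/\zeta$ is a scalar. We use steps of period two, with $\rho_0=1/2$ and $\rho_1\in(1/2,1)$, and we put $\Lambda=\rho_0\rho_1$. Subscripts on periodic quantities are read modulo two.

**Lemma 4.1.** *Suppose that $\bar u_0\in(-1,-0.9)$ and $\bar u_1\in(2,1/\alpha_1)$ satisfy*
$$(1-\alpha_0\bar u_0)(1-\alpha_1\bar u_1)=\Lambda^3,\qquad(\rho_0+\alpha_0\bar u_0)(\rho_1+\alpha_1\bar u_1)=\Lambda^4.\tag{24}$$
*Then there are a vector $h$ and positive vectors $f^\circ,g^\circ$ with the following property. For every small $t_0>0$, put $t_{k+1}=\rho_kt_k$. There is a strictly feasible affine scaling sequence for (23), with steps $\alpha_k$, such that $\xi_k\to0$ and*
$$f^k/t_k\to f^\circ,\qquad g^k/t_k\to g^\circ,\qquad u_k-\bar u_k\to0.$$
*The errors in these three limits tend to zero with $t_0$, uniformly in $k$.*

*Proof.* We construct a periodic orbit in rescaled variables and then an actual sequence asymptotic to it.

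*Step 1: an expansion.* Let $c_k,d_k$ be the periodic solutions of
$$c_k=\rho_kc_{k+1}+\theta_k,\qquad d_k=\rho_k^2d_{k+1}+\theta_k(c_k+1).\tag{25}$$
For scalars $f^\circ,g^\circ$, put $W=f^\circ g^\circ$ and $Z=g^\circ-f^\circ$. Consider
$$f=f^\circ t-c_kWt^2+d_kWZt^3+\hat ft^4,\qquad g=g^\circ t+c_kWt^2-d_kWZt^3+\hat gt^4.\tag{26}$$
Expansion gives
$$\frac{fg}{1+g-f}=Wt^2-(c_k+1)WZt^3+Q_kt^4+O(t^5),\tag{27}$$
where
$$Q_k=(c_k+d_k+1)WZ^2-c_k(c_k+2)W^2.$$

We claim that $Q_0$ and $Q_1$ are linearly independent polynomials in $(f^\circ,g^\circ)$. Write $\rho=\rho_1$. From (25), $c_1=2c_0-2$ and $d_1=4(d_0-c_0-1)$, where
$$c_0=\frac{1+\rho}{\rho(2-\rho)},\qquad d_0=\frac{2+2\rho+13\rho^2-5\rho^3}{\rho^2(2-\rho)^2(2+\rho)}.$$
Up to sign, the determinant of the coefficients of $Q_0,Q_1$ is
$$3c_0(2c_0^2+3c_0+2-4d_0)=3c_0\,\frac{(2\rho-1)(1-\rho)(2+\rho^2)}{\rho^2(4-\rho^2)}\ne0.$$
The five polynomials $f^\circ,W,WZ,Q_0,Q_1$ are therefore independent. Choose five points $(f_i^\circ,g_i^\circ)>0$ at which their evaluation matrix is nonsingular.

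*Step 2: the data.* By (24), there are positive periodic sequences $X_k,S_k$ with
$$\rho_k^3X_{k+1}=(1-\alpha_k\bar u_k)X_k,\qquad\rho_k^4S_{k+1}=(\rho_k+\alpha_k\bar u_k)S_k.$$
Determine $h$ from the five equations
$$\sum_ih_if_i^\circ=\sum_ih_iW_i=\sum_ih_iW_iZ_i=0,\qquad\sum_ih_iQ_{k,i}=\bar u_k(S_k+X_k)\quad(k=0,1).$$
Then $h\neq0$, so $\gamma=\sum_ih_i^2f_i^\circ>0$.

*Step 3: the rescaled iteration.* Use (26) for each $i$, and put $\xi=t^3\hat\xi$. Then $\zeta=t^4h^T\hat f$. The Newton equations are
$$(1+g_i-h_i\xi)f_i^++f_ig_i^+=f_ig_i-h_if_iu\xi,$$
$$(1-f_i)g_i^+-g_if_i^+=-f_ig_i,\qquad u\zeta=h^Tf^+.$$
The first two give
$$f_i^+=\frac{f_ig_i}{1+g_i-f_i}-h_if_i^\circ u\hat\xi\,t^4+O(t^5),\qquad g_i^+=-\frac{f_ig_i}{1+g_i-f_i}+O(t^5).$$
These expressions are affine in $u$ and analytic in $(t,\hat f,\hat g,\hat\xi)$.

By (25) and (27), the updates $f'=\rho_kf+\alpha_kf^+$ and $g'=\rho_kg+\alpha_kg^+$ preserve the form (26), with $t'=\rho_kt$ and $k$ advanced by one. After division by $t^4$, the equation for $u$ is also analytic. Hence one step is an analytic map of $(t,\hat f,\hat g,\hat\xi)$ near every point with $t=0$ and $h^T\hat f+\gamma\hat\xi>0$. At $t=0$ it reads
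$$u\,(h^T\hat f+\gamma\hat\xi)=\bar u_k(S_k+X_k),\qquad\rho_k^3\hat\xi'=(1-\alpha_ku)\hat\xi,$$
$$\rho_k^4\hat f_i'=\rho_k\hat f_i+\alpha_k(Q_{k,i}-h_if_i^\circ u\hat\xi),\qquad\rho_k^4\hat g_i'=\rho_k\hat g_i-\alpha_kQ_{k,i}.$$

Take $u=\bar u_k$ and $\hat\xi=X_k/\gamma$. The last two recurrences have unique periodic solutions, because $\Lambda\ne1$. The sequence $h^T\hat f$ is then the periodic solution of
$$\rho_k^4v'=\rho_kv+\alpha_k\bar u_kS_k,$$
so it equals $S_k$. All four equations now hold, and we have a periodic orbit with $\hat\xi>0$ and $h^T\hat f>0$.

*Step 4: an orbit with $t>0$.* We use the standard Lyapunov-Perron argument. Let $v$ be the deviation of $(\hat f,\hat g,\hat\xi)$ from the periodic orbit. Two steps have the form
$$(t,v)\mapsto\big(\Lambda t,\ Kv+R(t,v)\big),$$
where $R$ is smooth, $R(0,0)=0$ and $\partial_vR(0,0)=0$.

Choose $\nu\in(\Lambda,1)$ different from the moduli of the eigenvalues of $K$. On sequences with norm $\sup_l\nu^{-l}\|v_l\|$, the operator $(v_l)\mapsto(v_{l+1}-Kv_l)$ has a bounded right inverse. It is obtained by summing forward on the spectral subspace for $|\cdot|<\nu$ and backward on the complementary one.

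For small $t_0$, the contraction principle gives a solution of $v_{l+1}=Kv_l+R(\Lambda^lt_0,v_l)$ with norm $O(t_0)$. The corresponding iterates are strictly feasible and have the stated limits. ∎

**Theorem 4.2.** *There is a number $\beta_*>1$ for which the following holds with $(\beta,q_0)=(\beta_*,6)$, and also with $(\beta,q_0)=(2,9)$. For every $n\ge11$, there is a linear program whose LCP has order $n$ and satisfies Assumptions 1 and 2, with this property. Whenever*
$$q>n+q_0,\qquad0<\sigma\le1-\frac{q_0}{q-n},\qquad\delta\in(0,1),$$
*there is a strictly feasible starting point from which Algorithm PDPR converges to a solution that is not strictly complementary, with $\mu_{k+1}\ge\mu_k/2$ for all $k$.*

*Proof.* We first find data for Lemma 4.1 with $\alpha_1=1/(2\beta)$ and
$$(1-\alpha_k\bar u_k)(\rho_k+\alpha_k\bar u_k)\ge\rho_k^{\,q_0+1}\qquad(k=0,1).\tag{28}$$

For $q_0=6$, let $r_-(\rho)<r_+(\rho)$ be the roots of $r^2-(1+\rho)r+\rho^7$. They satisfy $0<r_-<\rho^7$ and $1<r_+<1+\rho$. The function $r_+(\rho)-8r_+(1/2)\rho^4$ is positive at $0.55$ and negative at $0.65$. Let $\rho_1$ be a zero between these values, and put $\beta_*=1/(2\alpha_1)$; numerically, $\beta_*\approx1.26$. Define $\bar u_0,\bar u_1$ by
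$$1-\alpha_0\bar u_0=r_+(1/2),\qquad1-\alpha_1\bar u_1=r_-(\rho_1).$$
Then (28) holds with equality. The choice of $\rho_1$ gives the first equation in (24), and the second follows by division. Also $\bar u_0=-1+2r_-(1/2)<-0.9$, and $\bar u_1>2$ because $r_-(\rho_1)<0.05<2\rho_1-1$.

For $\beta=2$, we have $\rho_1=3/4$, and (24) becomes
$$(1-\bar u_0/2)(1-\bar u_1/4)=(1+\bar u_0)(1+\bar u_1/3)=27/512.$$
The intermediate value theorem gives a solution with $-0.977<\bar u_0<-0.97$ and $3.85<\bar u_1<3.86$. These bounds imply (28) with $q_0=9$.

Take the sequence from Lemma 4.1. If $n>11$, add $n-11$ nonnegative variables that have unit cost and appear in no other constraint, and start them at $t_0$. They remain equal to $t_k$ and do not affect the other variables. We verify that, for small $t_0$, the algorithm selects exactly our steps.

At every iteration $\chi\ge u(u-1)>1>\delta$, so $\tau=1/2$. For even $k$, this is our step. For odd $k$, it is infeasible because $u>2$, and the next trial is our step $1/(2\beta)$.

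It remains to check the Armijo inequality. By skew-symmetry, $\mu'=\rho_k\mu$. For every pair except $(\xi,\zeta)$, the ratio $w_i'/w_i$ is $\rho_k+o(1)$. For $(\xi,\zeta)$, it is at least $\rho_k^{q_0+1}-o(1)$ by (28). Here $o(1)$ tends to zero with $t_0$, uniformly in $k$. Therefore
$$\psi_q(z')-\psi_q(z)\le(q-n-q_0)\log\rho_k+o(1)<-(q-n-q_0)\alpha_k\le-\sigma(q-n)\alpha_k.$$
Thus our steps are accepted. The ratios $\mu'/\mu$ alternate between $1/2$ and $\rho_1$, and both $\xi$ and $\zeta$ tend to zero. ∎

## 5 Concluding Remarks

Theorem 2.2 also improves the basic algorithm of [4, Section 3], which takes $\alpha=\delta/(\delta+\chi+(1+\delta)\phi)$. For $\delta\in(0,1)$, its iterates satisfy $w_i\ge\eta\mu^{1+\delta}$ for some $\eta>0$ [4, Lemma 3.3]. The steps are bounded away from zero as long as $\mu$ is, so $\mu\to0$. Since $s=O(\mu)$ and $p-\bar p=O(\mu)$, the inequality for $w_i$ forces $\bar p>0$. Hence $\chi$ and $\phi$ are $O(\mu)$. Under Assumptions 1 and 2, that algorithm is therefore Q-quadratically convergent for every monotone $M$ and every $\delta\in(0,1)$.

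The threshold $n+6$ is sharp for a guarantee that covers all starting points and all line search parameters, when $n\ge11$. The starting points in Theorem 4.2 are specially chosen, and we do not claim that failure occurs on a set of positive measure. For the particular factor $\beta=2$, our results leave the interval $n+6<q\le n+9$ undecided. We have not determined whether a larger range of $q$ is valid for $n\le10$, or whether Theorem 3.6 extends to $\delta>1/2$.
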